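# Annealed Gradient Descent Follows the Ground State of a Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** AnnealSGD regularizes a glassy loss until its landscape is trivial, and then relaxes the regularizer slowly during gradient descent. We prove that this strategy can be globally optimal. For the Sherrington–Kirkpatrick spin glass we give a one-parameter family of scalar penalties that starts at the edge of convexity, is the same for all spins, and does not depend on the couplings. At every sufficiently slow annealing rate, noisy gradient descent stays within $\varepsilon n$ of the global minimum of the penalized loss along the whole path. The signs of the last iterate form an approximate ground state, and the running time does not grow with the number of spins $n$. We also solve AnnealSGD itself, in the slow limit, on the spherical $p$-spin model. Its energy and its alignment with the magnetic field have closed forms, and the energy equals the optimal threshold for Lipschitz algorithms at every field strength.

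## 1. Introduction

Chaudhari and Soatto (2015) model the loss of a deep network by a spin glass Hamiltonian. They observe that a regularizer with one scalar parameter can collapse its exponentially many local minima into one. Their algorithm, AnnealSGD, starts in the simplified landscape and deforms it back to the original one during training. The same idea drives graduated non-convexity, analog Hopfield networks and Ising machines. In each case one hopes that the iterate, having found the global minimum while this was easy, will keep it. Counting critical points cannot justify this hope, because the difficulty begins exactly when the landscape stops being trivial.

We prove that the hope is justified for the Sherrington–Kirkpatrick (SK) model, if the regularizer has the right shape. The dynamics is
$$\dot x_i=-(Wx)_i-U_t'(x_i)+\text{small noise},$$
where $W$ holds the couplings and $U_t$ is a deterministic function of one variable that changes slowly. Each spin sees only its own value and its local field. There is no memory term, eigenvector computation or global constraint. Nevertheless the iterate remains an approximate global minimizer at every $t$, although the landscape acquires arbitrarily many nearly orthogonal ones (Thm. 2). To our knowledge, this is the first proof that a local gradient dynamics reaches the SK ground state energy in time independent of $n$.

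The proof does not follow any particular minimum. Slow descent spends its time where the Hessian has few negative eigenvalues. At every such point, random matrix theory limits the rate at which the moving regularizer can raise the loss. This rate exceeds that of the global minimum by at most the square of one empirical statistic of the spins. We show that the same square is bounded by the excess loss already incurred. By Grönwall's inequality, an excess that starts at zero stays at zero.

The first half of this argument also applies to the magnetic field of AnnealSGD. It gives the exact performance of that algorithm on the model for which it was designed (Thm. 6).

## 2. Related work

Topology trivialization by a magnetic field was analyzed by Fyodorov (2013) and Belius et al. (2022). Huang and Sellke (2023b) prove that Langevin dynamics succeeds in the trivial phase, and they follow critical points as the field is lowered within that phase. Guarantees for continuation methods (Blake and Zisserman, 1987), such as that of Hazan et al. (2016), assume local strong convexity along the path. Our paths run through the glassy phase, where this tool is not available.

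Annealed analog dynamics for binary optimization go back to Hopfield and Tank (1985). For a quartic penalty, Yamamura et al. (2023) study the SK landscape with physics methods and come within about 1% of the ground state numerically. Zhou et al. (2026) give numerical evidence that other Ising machines reach it. Rigorous sampling guarantees for simulated annealing concern high temperatures (Du et al., 2026).

Approximate SK ground states can be found by incremental message passing (Montanari, 2018; El Alaoui et al., 2021; Herman et al., 2026) and by Hessian ascent (Jekel et al., 2024). Both descend from Subag (2021). They rely on full replica symmetry breaking, which Lopatto (2026) has proved and which we also use. These algorithms construct each increment so that the spins follow a prescribed diffusion. Our regularizer comes from this line of work. It is a smoothed form of the generalized TAP correction of Chen et al. (2023) with the order parameter frozen, and it is essentially the potential of Jekel et al. What is new is that the increments need not be designed: plain descent corrects itself.

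Sellke (2023) shows that low-temperature Langevin dynamics reaches the energy of the worst approximate local minimum. This is sharp for pure spherical models without a field. Lem. 3 is a time-dependent form of that principle, proved through time-averaged Fisher information as in Balasubramanian et al. (2022). The uniform control of Hessians in Lem. 4 uses an idea of Subag (2021).

## 3. Preliminaries

### 3.1 Spin glass losses

We write $\langle f\rangle=n^{-1}\sum_i f_i$ and apply scalar functions to vectors coordinatewise. For a symmetric matrix $M$, $\operatorname{tr}M_-$ is the sum of the absolute values of its negative eigenvalues. "W.h.p." means with probability tending to one as $n\to\infty$, with all other parameters fixed.

We consider the SK and $p$-spin Hamiltonians
$$H(x)=\tfrac12x^\top Wx,\qquad H(x)=-n^{-(p-1)/2}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}.$$
Here $W$ is a GOE matrix with off-diagonal variance $1/n$, and the $J$'s are i.i.d. standard Gaussians. The covariance is $n\xi(x\cdot y/n)$, with $\xi(q)=q^2/2$ and $\xi(q)=q^p$ respectively. It is standard that w.h.p. $\|W\|_{\rm op}=2+o(1)$, and that $\|\nabla^kH(x)\|_{\rm op}\le Cn^{1-k/2}$ for all $k\le3$ and $\langle x^2\rangle\le3$.

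### 3.2 Annealed descent

Let $F_t$, $t\in[0,t_*]$ with $t_*\le1$, be a family of losses. Given a noise level $T$ and a slowness $\tau$, we run
$$dx_s=-\nabla F_{s/\tau}(x_s)\,ds+\sqrt{2T}\,dB_s,\qquad x_0\sim N(0,TI),\tag{1}$$
and write $x(t)=x_{\tau t}$.

We take $F$ Lipschitz in $t$ on bounded sets and smooth in $x$, with bounded derivatives of each order at least two. It is *$L$-regular*, for $L\ge1$, if for all $t,x,y$,
$$\|\nabla^2F_t(x)\|_{\rm op}\le L,\qquad\|\nabla^2F_t(x)-\nabla^2F_t(y)\|_{\rm F}\le L\|x-y\|,$$
$$F_t(x)\ge\|x\|^2/L-Ln,\qquad|F_t(x)|+|\partial_tF_t(x)|\le L(n+\|x\|^2).$$

### 3.3 The Parisi solution

Fix $\beta>1$. This is an accuracy parameter, unrelated to $T$. Let $\mu_\beta$ be the Parisi measure of the SK model, and set
$$\gamma(t)=\beta\mu_\beta([0,t]),\qquad\chi(t)=\int_t^1\gamma(s)\,ds.$$
With primes denoting $u$-derivatives, let $\Phi$ solve
$$\partial_t\Phi+\tfrac12\left(\Phi''+\gamma\,\Phi'^2\right)=0,\qquad\Phi(1,u)=\beta^{-1}\log(2\cosh\beta u).\tag{2}$$
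Let $dX_t=\gamma(t)\Phi'(t,X_t)\,dt+dB_t$ with $X_0=0$.

The following facts are standard (Auffinger and Chen, 2015; see Lopatto, 2026, Sec. 2). The function $\Phi$ is even in $u$, and $\Phi-|u|$ is bounded. We have $|\Phi'|<1$ and $0<\Phi''\le\beta$, and each higher $u$-derivative is bounded and continuous. On the support of $\mu_\beta$, $\mathbb E\,\Phi'(t,X_t)^2=t$. By Guerra (2003), w.h.p.
$$\frac1n\min_{\sigma\in\{\pm1\}^n}H(\sigma)\ge-P_\beta-o(1),\qquad P_\beta=\Phi(0,0)-\frac12\int_0^1s\gamma(s)\,ds.\tag{3}$$

**Theorem 1** (Lopatto, 2026, Thm. 1.1). *For every $\beta>1$, the support of $\mu_\beta$ is an interval $[0,q_\beta]$ with $0<q_\beta<1$.*

Along $X$, Itô's formula gives $d\Phi'=\Phi''dB$ and $d\Phi''=-\gamma\Phi''^2dt+\Phi'''dB$. Since $\gamma=\beta$ on $[q_\beta,1]$, we have $\Phi(q_\beta,\cdot)=\Phi(1,\cdot)+\beta(1-q_\beta)/2$. In particular $\Phi''=\beta(1-\Phi'^2)$ at time $q_\beta$. Hence, for all $t\in[0,q_\beta]$,
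$$\mathbb E\,\Phi'(t,X_t)^2=t,\qquad\mathbb E\,\Phi''(t,X_t)^2=1,\qquad\mathbb E\,\Phi''(t,X_t)=\chi(t).\tag{4}$$
At $t=0$ this gives $\Phi''(0,0)=\chi(0)=1$. Thus $\chi\le1$ and $1-q_\beta\le1/\beta$.

## 4. Regularizing the SK Hamiltonian

Sec. 4.1 defines the regularizer and states the main result. Secs. 4.2 and 4.3 give the two ingredients of the proof, and Sec. 4.4 combines them.

### 4.1 The annealing path

For $t\in[0,q_\beta]$ and a softness $\delta\in(0,1/8]$, define
$$U_t(x)=\max_{u\in\mathbb R}\Big\{ux-\Phi(t,u)-\frac\delta2u^2\Big\}+\frac{\chi(t)}2x^2,\qquad F_t(x)=H(x)+\sum_iU_t(x_i).\tag{5}$$
Also set
$$e(t)=-\Phi(0,0)+\frac12\int_0^t\chi(s)\,ds=-\Phi(0,0)+\frac{t\chi(t)}2+\frac12\int_0^ts\gamma(s)\,ds.\tag{6}$$

**Theorem 2.** *Fix $\beta>1$ and $\varepsilon>0$. For every sufficiently small $\delta$ there is $T_0>0$ with the following property. Run (1) on the loss (5), with any $T\in(0,T_0]$ and any $\tau\ge T^{-2}$. Then for every $t\in[0,q_\beta]$, w.h.p.*
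$$F_t(x(t))\le\min_{x\in\mathbb R^n}F_t(x)+\varepsilon n,\qquad\Big|\frac{F_t(x(t))}n-e(t)\Big|\le\varepsilon,\qquad|\langle x(t)^2\rangle-t|\le\varepsilon.$$
*Moreover, $\hat\sigma=\operatorname{sign}x(q_\beta)$ satisfies w.h.p.*
$$H(\hat\sigma)\le\min_{\sigma\in\{\pm1\}^n}H(\sigma)+\big(3\beta^{-1/2}+\varepsilon\big)n.$$

The drift in (1) has a Lipschitz constant independent of $n$. The Euler scheme with a small fixed step therefore stays within an arbitrarily small multiple of $\sqrt n$ of the diffusion. So the following algorithm reaches any fixed fraction of the ground state energy with a bounded number of matrix-vector products.

> **Algorithm 1: annealed descent for the SK model**
>
> Input: couplings $W$. Parameters: $\beta,\delta,T,\tau$ and a step size $\alpha$.
> 1. Draw $x\sim N(0,TI)$.
> 2. For $t=0,\ \alpha/\tau,\ 2\alpha/\tau,\dots$ up to $q_\beta$, set $x\leftarrow x-\alpha\,(Wx+U_t'(x))+N(0,2\alpha TI)$.
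> 3. Return $\operatorname{sign}x$.

The path starts at the edge of convexity. Lem. B-2 gives $\Phi''(0,\cdot)\le1$, so $U_0''\ge2-\delta$, while $\lambda_{\min}(W)\to-2$.

For $t>0$ the landscape is far from trivial. Given $W$, the law of $x(t)$ is symmetric, and its covariance is bounded by Lem. 3(c) below. Any fixed number of independent runs therefore yields nearly orthogonal approximate minimizers, each of squared norm about $tn$.

### 4.2 Where slow descent spends its time

Call $x$ *$\iota$-stable* for $F$ if $\|\nabla F(x)\|^2+\operatorname{tr}(\nabla^2F(x))_-\le\iota n$. The next two lemmas are proved in Appendix A. In the first, $F$ is fixed and expectations are over $x_0$ and $B$.

**Lemma 3.** *Let $F$ be $L$-regular, $T\le1$ and $\tau\ge T^{-2}$. The following hold with $C=C(L)$.*

*(a) There is an absolutely continuous function $\varphi$ such that $\varphi'(t)\le n^{-1}\mathbb E\,\partial_tF_t(x(t))$ and $|\varphi(t)-n^{-1}\mathbb EF_t(x(t))|\le CT^{1/4}$.*

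*(b) For every $\iota>0$, $\int_0^{t_*}\mathbb P\big(x(t)\text{ is not }\iota\text{-stable for }F_t\big)\,dt\le CT^{1/4}/\iota$.*

*(c) The law of $x(t)$ satisfies a Poincaré inequality with a constant depending only on $L$ and $\tau$. In particular, $\operatorname{Var}(F_t(x(t))/n)=O(1/n)$.*

At a stable point, the curvature of the regularizer must offset the negative spectrum of $\nabla^2H$. The next lemma quantifies this at all points at once.

**Lemma 4.** *For all $L,\eta>0$ there is $\iota>0$ such that w.h.p. the following holds for all $x$ with $\langle x^2\rangle\le2$, all $d\in[-L,L]^n$ and all $w\in[0,L]^n$. If $\operatorname{tr}(\nabla^2H(x)+\operatorname{diag}d)_-\le\iota n$, then*
$$\langle d\,w^2\rangle\ge2\langle w\rangle\sqrt{\xi''(\langle x^2\rangle)\,\langle w^2\rangle}-\eta.$$

For the SK model, $\nabla^2H=W$ and $\xi''=1$, so the restriction on $x$ can be dropped.

### 4.3 Rigidity of low-lying states

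Let $\Lambda_t(m)=\sup_u\{um-\Phi(t,u)\}$ for $|m|\le1$. The loss with $\delta=0$ is
$$F_t^\circ(m)=H(m)+\sum_i\Big(\Lambda_t(m_i)+\frac{\chi(t)}2m_i^2\Big).$$
Define $a_t$ on $(-1,1)$ by $a_t(\Phi'(t,u))=\Phi''(t,u)$. The next theorem says that a configuration pays a quadratic price for violating the first two identities in (4).

**Theorem 5.** *There is $c=c(\beta)>0$ such that for every $\eta>0$, w.h.p., for all $t\in[0,q_\beta]$ and $m\in(-1,1)^n$,*
$$\frac{F_t^\circ(m)}n\ge e(t)+c\big(\langle m^2\rangle-t\big)^2+c\big(\langle a_t(m)^2\rangle-1\big)^2-\eta.$$

*Proof (sketch; the full proof is in Appendix B).* On the shell $\langle m^2\rangle=q$, we apply Guerra's bound with the order parameter $\gamma$ translated in time by $q-t$. The resulting PDE is solved by a translate of $\Phi$. The strict maximum of $\Phi''$ at $u=0$ then gives the first square. Tilting the penalty by a multiple of $a_t^2$ gives the second. ∎

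### 4.4 Proof of Theorem 2

Given $t$ and $x$, let $u_i$ be the maximizer in (5) at $x_i$. Put $m_i=\Phi'(t,u_i)$ and $a_i=\Phi''(t,u_i)$. Then $x_i=m_i+\delta u_i$, and $|x_i|\ge|m_i|$ because $m_i$ and $u_i$ have the same sign. By (2) and the envelope theorem,
$$U_t''(x_i)=\chi+\frac1{a_i+\delta},\qquad\partial_tU_t(x_i)=\frac{a_i+\gamma(m_i^2-x_i^2)}2\le\frac{a_i}2.\tag{7}$$
We also have $U_t(x_i)=\Lambda_t(m_i)+(x_i-m_i)^2/(2\delta)+\chi x_i^2/2$.

Fix $W$ with $\|W\|_{\rm op}\le3$ for which Thm. 5 and Lem. 4 hold with $\eta=\delta$, taking $L=\beta+1/\delta$ in the latter. Then $F$ is regular with a constant depending only on $\beta$ and $\delta$.

*Step 1: the excess loss controls $\langle a^2\rangle$.* Put $r=\|x-m\|$. Since $\|W+\chi I\|_{\rm op}\le4$ and $\delta\le1/8$,
$$F_t(x)-F_t^\circ(m)\ge\frac{r^2}{2\delta}-4\sqrt n\,r-2r^2\ge\frac{r^2}{8\delta}-32\delta n.\tag{8}$$
Let $Y_t(x)=F_t(x)/n-e(t)+33\delta$. By Thm. 5, for all $t$ and $x$,
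$$Y_t(x)\ge c(\langle m^2\rangle-t)^2+c(\langle a^2\rangle-1)^2+\frac{\langle(x-m)^2\rangle}{8\delta}\ge0.\tag{9}$$

*Step 2: $\langle a^2\rangle$ controls the growth of the excess.* Let $x$ be $\iota$-stable for $F_t$, with $\iota$ from Lem. 4, and put $b=\langle a^2\rangle^{1/2}$. Lem. 4 with $d=U_t''(x)$ and $w=a$ gives $\langle a\rangle+\chi b^2\ge2b\langle a\rangle-\delta$. Equivalently,
$$(2b-1)(\langle a\rangle-\chi)\le\chi(b-1)^2+\delta.$$
If $b\ge3/4$, this gives $\langle a\rangle-\chi\le2(b-1)^2+2\delta$. If $b<3/4$, then $\langle a\rangle-\chi\le b\le12(b-1)^2$. Now use $|b-1|\le|b^2-1|$ and $e'=\chi/2$. With (7) and (9),
$$\partial_tY_t(x)\le\frac{\langle a\rangle-\chi}2\le6(\langle a^2\rangle-1)^2+\delta\le\frac6c\,Y_t(x)+\delta.$$
At points that are not stable, we still have $\partial_tY_t\le\beta/2$.

*Step 3: Grönwall's inequality.* Let $y(t)=\mathbb E\,Y_t(x(t))$. Since $F_0(0)=ne(0)$ and $\nabla F_0(0)=0$, we have $y(0)=33\delta+O(T)$. Lem. 3(a) and (b) give
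$$y(t)\le34\delta+C(\beta,\delta)\,T^{1/4}+\frac6c\int_0^ty(s)\,ds.$$
For small $T$, it follows that $y(t)\le35\delta e^{6/c}$. By Lem. 3(c), w.h.p. $Y_t(x(t))\le36\delta e^{6/c}$. The constant $c$ does not depend on $\delta$. So for small $\delta$, the first three claims follow from (9).

*Step 4: rounding.* Take $t=q=q_\beta$, and let $o(1)$ denote errors that vanish as $n\to\infty$ and then $\delta\to0$. By (8) and (9), $F_q^\circ(m)/n\le e(q)+o(1)$ and $\langle m^2\rangle=q+o(1)$. Also $-\Lambda_q\le\Phi(q,0)=\beta^{-1}\log2+\beta(1-q)/2$. Using (6) and $\gamma=\beta$ on $[q,1]$,
$$\frac{H(m)}n\le-P_\beta+\frac{\log2}\beta+\frac{\beta(1-q)^2}4+o(1)\le-P_\beta+\frac1\beta+o(1).$$
Finally, $\hat\sigma=\operatorname{sign}m$, so $\langle(\hat\sigma-m)^2\rangle\le1-\langle m^2\rangle\le1/\beta+o(1)$. Hence
$$|H(\hat\sigma)-H(m)|\le\|W\|_{\rm op}\sqrt n\,\|\hat\sigma-m\|\le\big(2\beta^{-1/2}+o(1)\big)n.$$
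Comparing with (3) completes the proof. ∎

## 5. Annealing the magnetic field

We now turn to AnnealSGD. Let $H$ be the $p$-spin Hamiltonian with $p\ge3$, and let $h\sim N(0,I)$ be independent of it. Put $H^\nu(x)=H(x)-\nu\,h\cdot x$. On the sphere of radius $\sqrt n$, the landscape is trivial for $\nu>\nu_c=\sqrt{p(p-2)}$. Define
$$E(\nu)=\begin{cases}\sqrt{p+\nu^2},&\nu\ge\nu_c,\\[2pt]\sqrt{\tfrac{p-1}p}\,\Big(2+(p-2)(\nu/\nu_c)^{p/(p-1)}\Big),&0\le\nu\le\nu_c.\end{cases}$$
This function is continuously differentiable. It is the threshold that no algorithm with a dimension-free Lipschitz constant can pass (Huang and Sellke, 2021, 2023a; stated in Appendix C).

We impose the spherical constraint softly. Let $\omega(z)=\sqrt{1+z^2}-1$. Let $\psi$ be a smooth cutoff equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Set
$$F_t(x)=\psi(\langle x^2\rangle)\,H^{\nu(t)}(x)+Kn\,\omega(\langle x^2\rangle-1).\tag{10}$$

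**Theorem 6.** *Let $\nu:[0,1]\to[0,\infty)$ be $C^1$ and strictly decreasing, with $\nu(0)>\nu_c$. Fix $t\in(0,1]$ and $\varepsilon>0$. For every sufficiently large $K$ there is $T_0>0$ such that, for all $T\in(0,T_0]$ and $\tau\ge T^{-2}$, the dynamics (1) on (10) satisfies w.h.p.*
$$|\langle x(t)^2\rangle-1|\le\varepsilon,\qquad\Big|\frac{H^{\nu(t)}(x(t))}n+E(\nu(t))\Big|\le\varepsilon,\qquad\Big|\frac{h\cdot x(t)}n-E'(\nu(t))\Big|\le\varepsilon.$$

*Proof (sketch; the full proof is in Appendix C).* Above $\nu_c$, every stable point has the optimal energy. Below $\nu_c$, Lem. 4 and the homogeneity of $H$ bound the alignment $h\cdot x/n$ in terms of the energy. This alignment is the rate at which lowering the field raises the loss. The resulting differential inequality integrates to $E(\nu)$. ∎

The theorem covers the schedule of Chaudhari and Soatto, which decays exponentially from $\sqrt2\,\nu_c$. They measured the alignment of the weights with the field experimentally. In the glassy phase of their model, it equals
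$$\sqrt{\tfrac{p-2}{p-1}}\,(\nu/\nu_c)^{1/(p-1)}.$$
In particular, the iterate keeps moving over distances of order $\sqrt n$ as the field is lowered. Annealing does not work by holding one minimum in place.

## 6. Discussion

Thm. 2 uses the couplings only through a norm bound, Lem. 4 and Thm. 5. Each survives a small change of $W$ in operator norm. The guarantee therefore persists under small adversarial errors in the couplings, which is relevant for analog hardware.

The results have limits. The penalty (5) requires the Parisi solution, a one-dimensional computation that is done once for all $n$ and all instances. We do not show that quartic penalties or plain weight decay are optimal. The noise must be positive and isotropic, and we have not tracked how the running time depends on $\varepsilon$. Finally, our losses are spin glasses, and we make no claim about networks trained on real data.

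## 7. Conclusions

We have shown that annealing out of a trivial landscape can carry noisy gradient descent through a glassy phase with an arbitrarily small loss in energy. With a suitable coordinatewise regularizer, descent follows the global minimum of the SK model to an approximate ground state. With a magnetic field, it follows the algorithmic threshold of the spherical $p$-spin model.

## Appendix A. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $\rho$ be the density of $x(t)$, let $S=-\int\rho\log\rho$, and put $v=\nabla F+T\nabla\log\rho$. The Fokker–Planck equation is $\partial_t\rho=\tau\operatorname{div}(\rho v)$. Define $\varphi=(\mathbb EF-TS)/n$. The standard dissipation identities read
$$n\varphi'=\mathbb E\,\partial_tF-\tau\,\mathbb E\|v\|^2,\qquad S'=\tau\big(T\,\mathbb E\|\nabla\log\rho\|^2-\mathbb E\,\Delta F\big).\tag{A-1}$$

(a) The first identity gives the bound on $\varphi'$. Since $S\le\frac n2\log(2\pi e\,\mathbb E\langle x^2\rangle)$, regularity gives $\varphi\ge\mathbb E\langle x^2\rangle/(2L)-C$. Also $\varphi(0)\le C$ and $\varphi'\le L(1+\mathbb E\langle x^2\rangle)$. By Grönwall's inequality, $|\varphi|$ and $\mathbb E\langle x^2\rangle$ are at most $C$. Thus $S\le Cn$.

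For a lower bound on $S$, use $\Delta F\le Ln$ and Stam's inequality $\mathbb E\|\nabla\log\rho\|^2\ge2\pi en\,e^{-2S/n}$. They show that $S$ increases whenever it is below $\frac n2\log(2\pi eT/L)$. It starts at or above this level, so it stays there. Hence $T|S|/n\le CT\log(e/T)\le CT^{1/4}$.

(b) Integrating (A-1) gives $\int\mathbb E\|v\|^2dt\le Cn/\tau\le CnT^2$. For a smooth matrix field $0\preceq P(x)\preceq I$ with bounded derivative, integration by parts gives
$$-T\,\mathbb E\operatorname{tr}(P\nabla^2F)=\mathbb E\big[(v-\nabla F)\cdot P\nabla F\big]+T\,\mathbb E\big[\operatorname{div}P\cdot\nabla F\big].\tag{A-2}$$
Taking $P=I$ yields $\mathbb E\|\nabla F\|^2\le\mathbb E\|v\|^2+2TLn$. Therefore $\int\mathbb E\|\nabla F\|^2dt\le CnT$.

Next let $\Pi(x)$ be the projection onto the negative eigenspaces of $\nabla^2F(x)$. For $r>0$ and $Z\sim N(0,I)$, take $P(x)=\mathbb E_Z\,\Pi(x+rZ)$. Then $\operatorname{div}P=r^{-1}\mathbb E_Z[\Pi(x+rZ)Z]$, which has norm at most $\sqrt n/r$.

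Recall that $\operatorname{tr}M_-=\max_{0\preceq Q\preceq I}(-\operatorname{tr}QM)$. Since $\|Q\|_{\rm F}\le\sqrt n$, regularity gives
$$-\operatorname{tr}\big(P(x)\nabla^2F(x)\big)\ge\operatorname{tr}(\nabla^2F(x))_--2Lrn.$$
The first term on the right of (A-2) is at most $\mathbb E\|v\|^2/4$. Dividing (A-2) by $T$ and integrating,
$$\int\mathbb E\operatorname{tr}(\nabla^2F)_-\,dt\le Cn\big(r+T+\sqrt T/r\big).$$
Take $r=T^{1/4}$ and apply Markov's inequality.

(c) The drift is $L$-Lipschitz. So $x(t)$ is a Lipschitz function of the Gaussian data $(x_0/\sqrt T,B)$ in the Cameron–Martin norm, with a constant depending only on $L$ and $\tau$. The Gaussian Poincaré inequality transfers to its law. The variance bound follows because regularity implies $\|\nabla F\|^2\le C(n+\|x\|^2)$. ∎

**Proof of Lemma 4.** *Step 1: reduction to a deterministic diagonal.* Define
$$\Theta_n(s,d)=n^{-1}\,\mathbb E\operatorname{tr}(\sqrt s\,W+\operatorname{diag}d)_-.$$
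Fix $x$ and $d$, and put $s=\xi''(\langle x^2\rangle)$. Then $\nabla^2H(x)$ has the law of $\sqrt s\,W$ plus a matrix of rank at most two with bounded expected norm. So $n^{-1}\operatorname{tr}(\nabla^2H(x)+\operatorname{diag}d)_-$ has mean $\Theta_n(s,d)+O(1/n)$.

This variable is a $(C/n)$-Lipschitz function of the standard Gaussian couplings. It therefore deviates from its mean by $\iota/2$ with probability at most $2e^{-c\iota^2n^2}$. Take a union bound over a net of size $e^{O(n)}$ for $(x,d)$, and use the bound on $\nabla^3H$ between net points. W.h.p., the variable is then within $\iota$ of $\Theta_n(s,d)$ for all $x$ and $d$.

*Step 2: the limiting spectrum.* Suppose that the lemma fails. By Step 1, there are deterministic $(s_n,d,w)$, along a sequence $n\to\infty$, such that
$$\Theta_n(s_n,d)\to0,\qquad\langle dw^2\rangle<2\langle w\rangle\sqrt{s_n\langle w^2\rangle}-\eta.$$
Round each $d_i$ up to a multiple of $\eta/(2L^2)$. This does not increase $\Theta_n$, and the inequality persists with $\eta/2$ in place of $\eta$. Along a subsequence, $s_n\to s$ and the empirical law of $(d_i,w_i)$ converges to that of a pair $(D,V)$. Here $D$ takes finitely many values.

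By Pastur (1972), $\sqrt{s_n}\,W+\operatorname{diag}d$ has a limiting spectral law $\pi$. Its transform $g(z)=\int(\lambda+z)^{-1}\pi(d\lambda)$ satisfies
$$g(z)=\mathbb E\big[(D+z-sg(z))^{-1}\big]$$
for non-real $z$. Since $\Theta_n\to0$, the law $\pi$ is supported in $[0,\infty)$. So $g$ is analytic near $(0,\infty)$ and positive there.

No denominator can vanish at a point $z>0$, since exactly one term of the finite sum would then diverge. The equation therefore extends to $z>0$. All denominators are positive for large $z$, and hence for all $z>0$.

Put $Q=(D+z-sg)^{-1}>0$, so that $\mathbb EQ=g$. By Cauchy–Schwarz,
$$\mathbb E[(D+z)V^2]=\mathbb E\frac{V^2}Q+sg\,\mathbb EV^2\ge\frac{(\mathbb EV)^2}g+sg\,\mathbb EV^2\ge2\,\mathbb EV\sqrt{s\,\mathbb EV^2}.$$
Letting $z\downarrow0$ gives a contradiction. ∎

## Appendix B. Proof of Theorem 5

Constants in this appendix depend only on $\beta$. We need the zero-temperature form of Guerra's bound and a strict curvature estimate for $\Phi$.

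**Lemma B-1** (after Guerra, 2003). *Let $q\in[0,1]$, let $V$ be continuous on $[-1,1]$, and let $\zeta:[0,q]\to[0,\infty)$ be bounded and nondecreasing. Let $\Psi$ solve $\partial_s\Psi+\frac12(\Psi''+\zeta\Psi'^2)=0$ on $[0,q]$, with a smooth Lipschitz terminal value satisfying $\Psi(q,u)\ge\max_{|m|\le1}\{um-V(m)\}$. Then*
$$\mathbb E\min_{m\in[-1,1]^n,\ \langle m^2\rangle=q}\Big\{\frac{H(m)}n+\langle V(m)\rangle\Big\}\ge-\Psi(0,0)+\frac12\int_0^qs\zeta(s)\,ds.$$

*Proof.* By approximation, we may take $\zeta$ to be a positive step function and minimize over a finite subset $\mathcal S$ of the shell. For $b>\max\zeta$, let $(v_\alpha)$ be the Ruelle cascade with parameters $\zeta/b$. Let $z_{\alpha,i}$ be its Gaussian fields, which have variance $q$.

All points of $\mathcal S$ have self-overlap $q$. So the diagonal term in Guerra's interpolation vanishes, and the remaining term is a square (Panchenko, 2013, Sec. 3.4). This gives
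$$\frac1{bn}\mathbb E\log\sum_{m\in\mathcal S}e^{-bH(m)-b\sum_iV(m_i)}\le\frac1{bn}\mathbb E\log\sum_\alpha v_\alpha\sum_{m\in\mathcal S}e^{b\sum_i(z_{\alpha,i}m_i-V(m_i))}-\frac12\int_0^qs\zeta(s)\,ds.$$
The inner sum on the right is at most $|\mathcal S|\exp(b\sum_i\Psi(q,z_{\alpha,i}))$. By the cascade recursion, the first term on the right is then at most $\Psi(0,0)+\log|\mathcal S|/(bn)$. Let $b\to\infty$. ∎

**Lemma B-2.** *For $s\in[0,q_\beta]$ and all $u$, we have $\Phi''(s,0)-\Phi''(s,u)\ge c\min(u^2,1)$.*

*Proof.* The function $w=-\Phi'''$ is odd and bounded. It solves
$$\partial_sw+\tfrac12w''+\gamma\Phi'w'+3\gamma\Phi''w=0,$$
and $w(1,u)>0$ for $u>0$. Apply the Feynman–Kac formula, stopped at $0$. Since $\gamma\Phi''\ge0$, for $u>0$ we get
$$w(s,u)\ge\mathbb E\big[w(1,X_1)\,\mathbf 1\{X>0\text{ on }[s,1]\}\ \big|\ X_s=u\big]\ge0.$$
Now let $u\le1$. We have $1-s\ge1-q_\beta>0$. By the reflection principle, the driving Brownian motion started from $u$ stays positive and ends in $[1,2]$ with probability at least $cu$.

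The drift of $X$ lies in $[0,\beta]$ while $X>0$. On the event just described, $X$ therefore stays positive and ends in $[1,2+\beta]$. Hence $w(s,u)\ge cu$ on $(0,1]$. Integrating in $u$ proves the claim. ∎

We now fix $t\in[0,q_\beta]$ and $q\in[0,1]$, and put $r=|q-t|$. We use the order parameter $\zeta(s)=\gamma(s+t-q)$ on $[0,q]$, where $\gamma=0$ at negative times. Let $\Psi_0$ be the solution with terminal value $\Phi(t,\cdot)$.

*Step 1: the cost of a wrong norm.* We claim that
$$I:=-\Psi_0(0,0)+\frac12\int_0^qs\zeta(s)\,ds+\frac{q\chi(t)}2-e(t)\ge c_1r^2.\tag{B-1}$$

If $q=t+r$, then $\Psi_0(s,\cdot)=\Phi(s-r,\cdot)$ for $s\ge r$. Thus $\Psi_0(0,0)=\mathbb E\,\Phi(0,B_r)$. Using (6) and $\int_0^t\gamma+\chi(t)=1=\Phi''(0,0)$,
$$I=\Phi(0,0)-\mathbb E\,\Phi(0,B_r)+\frac r2=\frac12\int_0^r\mathbb E\big[\Phi''(0,0)-\Phi''(0,B_s)\big]\,ds.$$

If $q=t-r$, then $\Psi_0(s,\cdot)=\Phi(s+r,\cdot)$. Using (6), then (2) at $u=0$ together with (4),
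$$I=\Phi(0,0)-\Phi(r,0)-\frac12\int_0^r\chi(s)\,ds=\frac12\int_0^r\mathbb E\big[\Phi''(s,0)-\Phi''(s,X_s)\big]\,ds.$$

We have $\mathbb E\min(B_s^2,1)\ge cs$ and $\mathbb E\min(X_s^2,1)\ge\beta^{-2}\,\mathbb E\,\Phi'(s,X_s)^2=\beta^{-2}s$. So Lem. B-2 gives (B-1) in both cases.

*Step 2: tilting the penalty.* Let $V=\Lambda_t-\theta a_t^2$ with $\theta\in\mathbb R$, and put $k(u)=\Phi''(t,u)^2$. The derivative of $a_t^2$ at $m=\Phi'(t,u)$ is $2\Phi'''(t,u)$. So $a_t^2$ extends to a Lipschitz function on $[-1,1]$. Since $\Lambda_t''\ge1/\beta$,
$$\max_{|m|\le1}\{um-V(m)\}\le\Phi(t,u)+\theta k(u)+C\theta^2.$$
Let $\Psi_\theta$ be the solution whose terminal value is the right-hand side. Put $\Delta=\Psi_\theta-\Psi_0$, and let $d\tilde X=\zeta\Psi_0'\,ds+dB$ with $\tilde X_0=0$. Then
$$\partial_s\Delta+\tfrac12\Delta''+\zeta\Psi_0'\Delta'=-\tfrac12\zeta\Delta'^2.$$
Because $\zeta\le\beta$, the process $e^{\beta\Delta(s,\tilde X_s)}$ is a submartingale. Since $k$ is bounded, Hoeffding's lemma gives
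$$\Delta(0,0)\le\beta^{-1}\log\mathbb E\,e^{\beta\theta k(\tilde X_q)}+C\theta^2\le\theta\,\mathbb E\,k(\tilde X_q)+C'\theta^2.$$

To evaluate the mean, let $f(s,u)=\mathbb E[k(X_t)\mid X_s=u]$. Both $k$ and the drift of $X$ have bounded $u$-derivatives. So $f'$, $f''$ and $\partial_sf$ are bounded. By (4), $f(0,0)=1$.

In the two cases of Step 1, $\mathbb E\,k(\tilde X_q)$ equals $\mathbb Ef(0,B_r)$ and $f(r,0)$ respectively. Both are $1+O(r)$. Therefore
$$\Delta(0,0)\le\theta+C|\theta|r+C'\theta^2\le\theta+\tfrac{c_1}2r^2+C_2\theta^2.$$
Combining this with (B-1) and Lem. B-1,
$$\mathbb E\min_{\langle m^2\rangle=q}\Big\{\frac{F_t^\circ(m)}n-\theta\big(\langle a_t(m)^2\rangle-1\big)\Big\}\ge e(t)+\frac{c_1}2(q-t)^2-C_2\theta^2.\tag{B-2}$$

*Step 3: uniformity.* For fixed $(t,q,\theta)$, the minimum in (B-2) concentrates around its mean by Gaussian concentration.

The functions $\Lambda_t(m)$ and $a_t(m)^2$ are jointly continuous on $[0,q_\beta]\times[-1,1]$. Indeed, the first is Lipschitz in $t$, and it is bounded, convex and lower semicontinuous in $m$. The second is uniformly Lipschitz in $m$, and it is continuous in $t$ for $|m|<1$.

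Any $m$ on the shell $q$ lies within $\sqrt{n|q-q'|}$ of the shell $q'$. To see this, move all $|m_i|$ toward $0$, or all toward $1$. So on the event $\|W\|_{\rm op}\le3$, the minimum has a modulus of continuity in $(t,q,\theta)$ that does not depend on $n$, for $\theta$ in any bounded interval.

A finite grid now shows that w.h.p. (B-2) holds without the expectation, up to $\eta$, for all such $(t,q,\theta)$ simultaneously. Given $m$, choose $q=\langle m^2\rangle$ and $\theta=(\langle a_t(m)^2\rangle-1)/(2C_2)$, which is bounded. This proves the theorem with $c=\min\{c_1/2,\,1/(4C_2)\}$. ∎

## Appendix C. Proof of Theorem 6

Write $A=p+\nu^2$ and $B=p(p-1)$. Then $\nu>\nu_c$ means $A>B$, and $2\sqrt B=pE(0)$. Define
$$G=-H^\nu(x)/n,\qquad R=h\cdot x/n,\qquad\lambda=-x\cdot\nabla H^\nu(x)/n=pG-(p-1)\nu R.\tag{C-1}$$

**Theorem C-1** (Huang and Sellke, 2023a, Thm. 1 and Cor. 1.8). *Fix $\nu\ge0$ and $L,\varepsilon>0$, and let $h$ be deterministic with $\|h\|^2=n$. For large $n$, every $L$-Lipschitz map $\mathcal A$ from the couplings $J$ to the ball of radius $\sqrt n$ satisfies*
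$$\mathbb P\big(-H^\nu(\mathcal A(J))/n\ge E(\nu)+\varepsilon\big)\le e^{-cn}.$$

For $\nu<\nu_c$, their threshold is $q_1\sqrt{\xi''(q_1)}+\int_{q_1}^1\sqrt{\xi''}$, where $\nu^2+\xi'(q_1)=q_1\xi''(q_1)$. For $\xi(q)=q^p$ this equals $E(\nu)$.

The next lemma is an analogue of results of Huang and Sellke (2023b). Their trivialization theorem assumes a non-degenerate mixture, so we include a proof.

**Lemma C-2.** *For $\nu>\nu_c$ and $\varepsilon>0$ there is $\iota>0$ such that w.h.p. the following holds. Every $x$ on the sphere with spherical gradient of norm at most $\iota\sqrt n$ and with $\lambda\ge2\sqrt B-\iota$ satisfies $|G-\sqrt A|\le\varepsilon$.*

*Proof.* At a fixed point of the sphere, the following centered Gaussians are independent:

- the spherical gradient, with covariance $AI_{n-1}$;
- $\lambda$, with variance $(A+B)/n$;
- $G-A\lambda/(A+B)$, with variance $O(1/n)$.

By Step 1 in the proof of Lem. 4, w.h.p. the spherical Hessian $M_x$ has spectral law close to $\lambda+\mathrm{sc}$, uniformly in $x$. Here $\mathrm{sc}$ is the semicircle law of radius $2\sqrt B$. We work on this event and on that of the derivative bounds.

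Fix $(G_0,\lambda_0)$ with $\lambda_0\ge2\sqrt B$. Take $\kappa$ small, $\theta\ll\kappa^3$ and $\iota\le\kappa\theta$. Suppose that some $x$ has spherical gradient at most $\iota\sqrt n$, and has $(G,\lambda)$ within $\kappa$ of $(G_0,\lambda_0)$. Project the tangent ellipsoid
$$\{x+v:\ v\perp x,\ \|M_xv\|^2+\kappa^2\|v\|^2\le\theta^2n\}$$
radially onto the sphere. By Taylor's theorem, every point of the image has spherical gradient at most $(1+2\kappa)\theta\sqrt n$, and has $(G,\lambda)$ within $2\kappa$ of $(G_0,\lambda_0)$.

Let $\mathcal V$ be the volume of the $(n-1)$-dimensional ball of radius $\theta\sqrt n$. The image has volume at least
$$\mathcal V\exp\Big(-n\int\log|\lambda_0+s|\,\mathrm{sc}(ds)-o_\kappa(1)n\Big).$$
By the Gaussian description above, the expected volume of all points with these two properties is at most
$$\mathcal V\,(e/A)^{n/2}\exp\Big(-\frac{n\lambda_0^2}{2(A+B)}-cn\Big(G_0-\frac{A\lambda_0}{A+B}\Big)^2+o_\kappa(1)n\Big).$$

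Write $\lambda_0=1/g+Bg$ with $0<g\le B^{-1/2}$. The logarithmic integral equals $Bg^2/2-\log g$. By Markov's inequality, such an $x$ exists with probability at most
$$\exp\Big(n\Big[\Sigma(\lambda_0)-c\Big(G_0-\frac{A\lambda_0}{A+B}\Big)^2+o_\kappa(1)\Big]\Big),$$
where
$$\Sigma(\lambda_0)=\frac{1-\log A}2-\frac{\lambda_0^2}{2(A+B)}+\frac{Bg^2}2-\log g.$$
We have $\Sigma'(\lambda_0)=(Ag-1/g)/(A+B)$. So $\Sigma$ has its unique maximum at $g=A^{-1/2}$. There, $\Sigma=0$ and $A\lambda_0/(A+B)=\sqrt A$.

Thus the exponent is negative for small $\kappa$ whenever $G_0\ne\sqrt A$. Since $G$ and $\lambda$ are uniformly bounded, a finite cover completes the proof. ∎

In the rest of the proof, $o(1)$ vanishes as $n\to\infty$, then $T\to0$, then $K\to\infty$. The constants $C$ do not depend on $K$. W.h.p. the family (10) is $L(K)$-regular, and we apply Lem. 3 conditionally on $J$ and $h$.

*Step 1: stable points.* Let $x$ be $K^{-1}$-stable for $F_t$, and put $\ell=2K\omega'(\langle x^2\rangle-1)$. Then
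$$\nabla F=\nabla(\psi H^\nu)+\ell x,\qquad\nabla^2F=\nabla^2(\psi H^\nu)+\ell I+(\text{a rank-one matrix of norm }O(K)).$$
The Hessian condition forces $\ell\ge-C$, so $\langle x^2\rangle\ge1/2$. The gradient condition then forces $|\ell|\le C$, so $|\langle x^2\rangle-1|\le C/K$.

It follows that $F_t(x)/n=-G+o(1)$ and $\ell=\lambda+o(1)$. The spherical gradient at $\sqrt n\,x/\|x\|$ has norm $o(1)\sqrt n$. Lem. 4 with $d\equiv\ell$ and $w\equiv1$ gives $\lambda\ge2\sqrt B-o(1)$. By (C-1),
$$(p-1)\nu R\le p\,(G-E(0))+o(1).\tag{C-2}$$

*Step 2: the trivial phase.* Let $\bar G=-\varphi$, with $\varphi$ from Lem. 3. Then $\bar G'\ge\nu'\,\mathbb E[\psi R]\ge-C$. Also $F_t(x(t))/n=-\bar G(t)+o(1)$ in probability, uniformly in $t$.

Let $t>0$ satisfy $\nu(t)\ge\nu_c$. Choose $t_1<t$ close to $t$, and apply Lem. C-2 at the field $\nu(t_1)>\nu_c$. Its conclusion persists, with $\iota/2$ and $2\varepsilon$, at all times in a short interval around $t_1$.

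By Lem. 3(b), the iterate is $K^{-1}$-stable with probability at least $1/2$ at some time in this interval. At that time, Step 1 shows that $\bar G$ is close to $E(\nu(t_1))$. Since $\bar G'\ge-C$, and since $t_1$ and $\varepsilon$ are arbitrary,
$$\bar G(t)\ge E(\nu(t))-o(1).\tag{C-3}$$

*Step 3: the glassy phase.* Consider a time interval on which $\nu$ is bounded away from $0$. By (C-2), Lem. 3 and $\nu'\le0$,
$$\bar G'\ge\frac p{p-1}\,\frac{\nu'}\nu\,\big(\bar G-E(0)\big)-\mathrm{err}(t),\qquad\int|\mathrm{err}|\,dt=o(1).$$
So $(\bar G-E(0))\,\nu^{-p/(p-1)}$ is nondecreasing in $t$, up to $o(1)$. The same expression with $E(\nu)$ in place of $\bar G$ is constant for $\nu\le\nu_c$. Starting from the time at which $\nu=\nu_c$, we obtain (C-3) whenever $\nu(t)>0$. The case $\nu(t)=0$ follows from $\bar G'\ge-C$.

Since $|\psi H^\nu|\le Cn$, the bound (C-3) gives $K\omega(\langle x(t)^2\rangle-1)\le C$ w.h.p. Hence $\langle x(t)^2\rangle=1+o(1)$ and $G\ge E(\nu(t))-o(1)$.

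*Step 4: the matching bound.* Condition on $h$, $x_0$ and the Brownian motion. Consider the set of couplings that satisfy the derivative bounds of Sec. 3.1. On this set, Grönwall's inequality shows that $J\mapsto x(t)$ is Lipschitz, with a constant independent of $n$. Extend this map by Kirszbraun's theorem and project it onto the ball.

Extend $E$ evenly to $\mathbb R$, which corresponds to replacing $h$ by $-h$. Since $\|h\|^2/n\to1$, Thm. C-1 gives, for each fixed $\tilde\nu\in\mathbb R$, w.h.p.
$$G+(\tilde\nu-\nu(t))R\le E(\tilde\nu)+o(1).$$
Taking $\tilde\nu=\nu(t)$ gives $G=E(\nu(t))+o(1)$. Taking $\tilde\nu=\nu(t)\pm\kappa$ and letting $\kappa\to0$ gives $R=E'(\nu(t))+o(1)$. ∎
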